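# THE NUMBER OF GLOBAL MAXIMIZERS AND THE COMPLEXITY OF $L_\infty$ PENALTY METHODS IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonconvex semi-infinite programmes with index set $[0,1]^p$ are considered, in which the constraint has at most $m$ global maximizers at each point. Gradients in the decision variables are $L$-Lipschitz and bounded by $G$, and the $L_\infty$ penalty function starts within $\Delta$ of its infimum. It is shown that, in high dimension, every method which obtains constraint gradients only at local maximizers needs $\Omega(mpL\Delta/\epsilon^2)$ lower level solves to find an $\epsilon$-critical point. This holds, even for randomized methods, when $L\Delta/\epsilon^2$ and $G^2/\max\{L\Delta,mp\epsilon^2\}$ exceed an absolute constant. A deterministic algorithm using one global maximizer per solve attains the bound, apart from an additive term of order $mp\log(G/\epsilon)$. The algorithm needs neither concavity nor nondegeneracy of the lower level problem.

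## 1 Introduction.

Many methods for Semi-Infinite Programming (SIP) locate the local maximizers of the constraint at each iterate, and linearize the constraint there. Price and Coope [15] proved global convergence of such a method with an $L_\infty$ penalty function, replacing the customary implicit function theorem by the assumption that the global maximizers are finite in number. Their theorem gives no rate. The present paper determines what rate this kind of assumption can support.

The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T=[0,1]^p. \tag{1}$$

If the gradients in $x$ are bounded and Lipschitz, the penalty function is weakly convex. An $\epsilon$-critical point can then be found with $O(G^2L\Delta/\epsilon^4)$ subgradients [4], where the constants are those of section 2. Li and Pan [8] proved that this is optimal for general weakly convex functions; see also [9]. Other dimension-free bounds assume that the lower level is concave or satisfies a Polyak–Łojasiewicz inequality [11,12,13], or depend on the total number of smooth pieces of the objective [19]. A bound on the number of global maximizers implies none of these properties.

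It is shown here that, with at most $m$ global maximizers, the worst case number of lower level solves has the exact order

$$mp\,L\Delta/\epsilon^2 .$$

This holds for large $n$, for methods which obtain constraint gradients only at local maximizers, and in the parameter range of corollary 6.4. One consequence is that finiteness alone, even when $T$ is an interval, allows no improvement on the general $\epsilon^{-4}$ bound for such methods (corollary 4.2). Sections 3 and 4 give the lower bound. Sections 5 and 6 show that it is attained, by way of the Borsuk–Ulam theorem.

## 2 The problem class and the oracle.

The penalty functions of [15] are

$$\phi_{\mu,\nu}=f+\mu\theta+\tfrac12\nu\theta^2,\qquad \theta(x)=\max_{t\in T}\,[g(x,t)]_+,\qquad \mu>0,\ \nu\ge0 .$$

The lower bound will hold for all of them at once. The upper bound is for $\nu=0$, in which case $\mu$ can be absorbed into $g$. Accordingly put $\phi=f+\theta$. The set of global maximizers of $g(x,\cdot)$ is denoted by $\Gamma(x)$, and unmarked norms are Euclidean.

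**Assumption 2.1** The functions $f$ and $g$ are $C^1$, and:

1. $\Gamma(x)$ has at most $m$ elements, for every $x\in\mathbb R^n$.
2. The gradients of $f$ and of each $f+g(\cdot,t)$ are $L$-Lipschitz and have norm at most $G$.
3. $\phi(0)-\inf\phi\le\Delta$. □

Let $\mathcal M(x)$ be the set of nonnegative measures $\lambda$ on $T$, of mass at most one, satisfying $\int g(x,t)\,d\lambda=\theta(x)$. These measures are supported in $\Gamma(x)$. The Clarke subdifferential of $\phi$ is

$$\partial\phi(x)=\Big\{\nabla f(x)+\int\nabla_xg(x,t)\,d\lambda:\ \lambda\in\mathcal M(x)\Big\}. \tag{2}$$

**Definition 2.2** A point is $\epsilon$-critical for a penalty function iff it lies within $\epsilon/L$ of a point where that function has a subgradient of norm at most $\epsilon$. □

For $\phi$, this is implied by the Moreau envelope criterion of [8]. The algorithm of section 5 meets that criterion too.

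**Definition 2.3** A call to the oracle at $x$ returns $f(x)$, $\nabla f(x)$, and the whole function $g(x,\cdot)$. It also returns $\nabla_xg(x,t)$ for every $t$ which is a local maximizer of the constraint at $x$, or was one at an earlier call. An algorithm chooses its query points and its output as measurable functions of the previous answers and a random seed. □

This includes the quasi-Newton method of [15], each use of its global optimization subalgorithm being one call.

Rescaling $x$, and multiplying $f$ and $g$ by a common factor, allows $L$ and $\epsilon$ to be given any positive values while $L\Delta/\epsilon^2$ and $G/\epsilon$ stay fixed.

## 3 Construction of a hard constraint function.

The construction starts with a hard finite minimax problem in which only $O(k)$ functions are nearly active at any point. That problem is then rewritten over $T$, with at most $m$ global maximizers, where $k$ is proportional to $mp$. The rewriting must ensure that the other local maximizers disclose nothing useful.

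Let $k$ and $N$ be positive integers. For $y\in\mathbb R^N$ write $z=\sqrt k\,y$, and put

$$\mathcal Y_i=\{y:\ |z_j|\le 1/(4k)\ \ \forall j\ge i\},\qquad \mathcal E_i=\operatorname{span}\{e_1,\dots,e_i\},\qquad 1\le i\le N.$$

Let $a(s)$ equal $1$, $1-\frac12(s-1)^2$, $\frac12(3-s)^2$ and $0$ on $(-\infty,1]$, $[1,2]$, $[2,3]$ and $[3,\infty)$ respectively. Let $\kappa(r)$ equal $\frac12r^2$ on $[0,1]$, and $r-\frac12$ for $r\ge1$. The composition of $\kappa$ with the distance to a closed convex set is the Moreau envelope of that distance, and so has a 1-Lipschitz gradient. Let $B(y)$ be this composition for the set $\{y:z_j\ge-1\ \forall j\}$. Define

$$h_0=B+\frac1k\sum_{i=1}^Na(z_i),\qquad h_j=2-z_j+\frac1k\sum_{i=j}^Na(z_i)\quad(1\le j\le N).$$

Put $h=\max_jh_j\ge0$, and $J(y)=\{j:h_j(y)\ge h(y)-\frac14\}$. Each $\nabla h_j$ is 2-Lipschitz, has no positive component, and has norm at most $\sqrt k+\sqrt{N/k}$. For $y\in\mathcal Y_i$,

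$$\nabla h_j(y)\in\mathcal E_i\quad(j\le i),\qquad h_{j-1}(y)-h_j(y)\ge \frac1{2k}\quad(j>i). \tag{3}$$

Tilted affine pieces, averaged progress functions and coordinatewise monotonicity are also used in [8], and a penalty on negative coordinates is used in [9]. The additional property needed here is a bound on $|J(y)|$ at every point.

**Proposition 3.1** For all $y$, $|J(y)|\le42k$. If $\min_jz_j\le\frac32$, then every convex combination $v$ of the gradients $\nabla h_j(y)$, $j\in J(y)$, satisfies $\|v\|\ge\frac1{10}$ and $v^Ty\ge-3\sqrt N\|v\|$.

**Proof.** Put $A_j=k^{-1}\sum_{i<j}a(z_i)$, so that $h_0-h_j=z_j-2+A_j+B$. Every nonzero $j\in J$ satisfies

$$z_j+A_j+B\le\tfrac94, \tag{4}$$

and so $a(z_j)>\frac14$. Suppose $n_1$ of these indices have $z_j>-2$. At the last of them $(n_1-1)/(4k)\le A_j<\frac{17}4$, giving $n_1\le17k$. Suppose $n_2>0$ of them have $z_j\le-2$, and let $\zeta\ge2$ be the least $|z_j|$ among these. Then

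$$(\zeta-1)\sqrt{n_2/k}-\tfrac12\le B\le\zeta+\tfrac94,$$

giving $n_2<25k$. Thus $|J|\le42k$.

Let $j$ be the first index with $z_j\le\frac32$. If $0\in J$, then $A_j+B\ge\frac14$. Since $a'(s)^2\ge a(s)/4$ for $s\ge\frac32$, this implies

$$\|\nabla h_0\|^2\ge\tfrac14A_j+\min\{2B,1\}\ge\tfrac1{16}.$$

Let $w_j$ be the weights defining $v$. No cancellation occurs in any component, so

$$\|v\|^2\ge\frac{w_0^2}{16}+k\sum_{j\ge1}w_j^2\ge\frac{w_0^2+(1-w_0)^2}{42}\ge\frac1{84}.$$

Finally $v\le0$, and by (4) $v_i=0$ whenever $z_i\ge3$. Hence $v^Ty\ge-3\|v\|_1\ge-3\sqrt N\|v\|$. □

The next result parametrizes a family of sparse probability vectors by $T$. It rests on Gale's description of cyclic polytopes [7].

**Proposition 3.2** Let $d=\lceil p/2\rceil$ and $R>2d$. Let $\Sigma$ be the set of probability vectors in $\mathbb R^R$ whose support can be covered by $d$ pairs $\{r,r+1\}$. There are $C^1$ maps $w:T\to\Sigma$ and $b:T\to[0,\infty)$, and a continuous map $\iota:\Sigma\to T$, such that:

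1. $w\circ\iota$ is the identity, and $b^{-1}(0)=\iota(\Sigma)$.
2. Each $t$ with $b(t)>0$ is a limit of points $t'\in T$ with $w(t')=w(t)$ and $b(t')<b(t)$.

**Proof.** It suffices to treat $p=2d-1$, since the square of a spare coordinate can be added to $b$. By rescaling, $T$ may be any cube.

Let $P$ be the convex hull of the points $(r,r^2,\dots,r^p)$, $1\le r\le R$. Lift these points to the heights $r^{2d}$. The lower faces of the lifted polytope correspond to the zero sets in $\{1,\dots,R\}$ of monic polynomials of degree $2d$ which are nonnegative there. They project to a triangulation of $P$. For a facet, with zeros $r_1<\dots<r_{2d}$, nonnegativity forces $r_{2i}=r_{2i-1}+1$. Conversely the polynomial $\prod_{i=1}^d(r-r_i)(r-r_i-1)$ shows that any $d$ pairs lie in a lower face. Barycentric coordinates therefore give a homeomorphism $\omega:P\to\Sigma$, which is affine on each simplex.

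Let the affine functions $l_\alpha$ define the hyperplanes spanned by the facets of all $p$-simplices of the triangulation. Put

$$\Omega(s)=\tfrac12\|s\|^2+\sum_\alpha|l_\alpha(s)|^{3/2},\qquad \chi(t)=\arg\max_{s\in P}\,\{t^Ts-\Omega(s)\},$$

$$b(t)=\max_{s\in\mathbb R^p}\{t^Ts-\Omega(s)\}-\max_{s\in P}\{t^Ts-\Omega(s)\}.$$

Take $w=\omega\circ\chi$ and $\iota=\nabla\Omega\circ\omega^{-1}$, and let the cube $T$ contain $\nabla\Omega(P)$. By strong convexity, $\chi$ is 1-Lipschitz, $b$ is $C^1$, and $b(t)=0$ iff $t=\nabla\Omega(\chi(t))$. This gives item 1. The vector $t-\nabla\Omega(\chi(t))$ is normal to $P$ at $\chi(t)$, so $\chi$ is constant on the segment from $t$ to $\nabla\Omega(\chi(t))$. On this segment $b$ is convex, and it vanishes at the far end. This gives item 2.

It remains to show that $w$ is $C^1$. Fix $t_0$, and let $s_0=\chi(t_0)$. Call $\alpha$ active if $l_\alpha(s_0)=0$. Let $\mathcal V$ be the subspace orthogonal to all active $\nabla l_\alpha$, and $\Pi$ the projection onto it. Let $t,t'\to t_0$, with images $s,s'$ under $\chi$. Monotonicity of the normal cone yields

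$$(\nabla\Omega(s)-\nabla\Omega(s'))^T(s-s')\le\|t-t'\|^2.$$

Each summand of $\Omega$ contributes nonnegatively on the left, and the second derivative of $|l|^{3/2}$ tends to infinity as $l\to0$. So $l_\alpha(s)-l_\alpha(s')=o(\|t-t'\|)$ for active $\alpha$; that is, $(I-\Pi)(s-s')=o(\|t-t'\|)$.

Near $s_0$, $\Pi$ annihilates the normals to $P$ and the gradients of the active summands. If $H\succeq I$ is the Hessian at $s_0$ of the other summands, it follows that

$$\Pi(t-t')=\Pi H\Pi(s-s')+o(\|t-t'\|).$$

Hence $s-s'=Y(t-t')+o(\|t-t'\|)$ for a linear map $Y$ with range in $\mathcal V$. Every $p$-simplex containing $s_0$ contains a neighbourhood of $s_0$ in $s_0+\mathcal V$, so the linear parts of $\omega$ on these simplices agree on $\mathcal V$. These simplices cover the segment $[s,s']$. Thus $w$ is strictly differentiable at every $t_0$, and so is $C^1$. □

From now on $K=md$ and $k=\max\{1,\lfloor K/42\rfloor\}$, so that $mp/168\le K/84\le k\le mp$.

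**Theorem 3.3** For each $N\ge168k$ there is a $C^1$ function $U$ on $\mathbb R^N\times T$ with the following properties, where $M(y)=\max_tU(y,t)$.

1. $\nabla_yU$ is 3-Lipschitz in $y$, and has norm at most $G_0=\sqrt k+2\sqrt{N/k}$. Also $M\ge0$ and $M(0)\le3+N/k$.
2. $U(y,\cdot)$ has at most $m$ global maximizers, for every $y$.
3. If $\min_jz_j\le\frac32$ and $v\in\partial M(y)$, then $\|v\|\ge\frac1{48}$ and $v^Ty\ge-3\sqrt N\|v\|$.
4. If $y,y'\in\mathcal Y_i$ and $t$ is a local maximizer of $U(y',\cdot)$, then $\nabla_yU(y,t)\in\mathcal E_i$.

**Proof.** Suppose first that $K\ge42$, and put $\delta=1/(4kK^2)$.

*Labels.* A label is a pair $(\sigma,l)$ with $\sigma\subseteq\{0,\dots,N\}$, $1\le|\sigma|\le K$, and $0\le l\le\max\sigma$. It is principal if $l=\max\sigma$. Define

$$u_{(\sigma,l)}=\frac1{|\sigma|}\sum_{j\in\sigma}h_{\min\{j,l\}}+\begin{cases}\delta|\sigma|&\text{if the label is principal,}\\0&\text{otherwise.}\end{cases}$$

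Number the labels $1,\dots,R$, taking one $\sigma$ at a time with $l$ increasing, and starting with $\sigma=\{0\}$. Then no two principal labels are consecutive, and $R>N\ge2d$. By (3),

$$u_{(\sigma,l-1)}-u_{(\sigma,l)}\ge\frac1{2kK}-\delta K\ge\delta\qquad\text{on }\mathcal Y_i,\text{ for }l>i. \tag{5}$$

Fix $y$, let $u=\max_ru_r$, and call $r$ live if $u_r\ge u-\delta/(2K)$. Singleton sets show that $u\ge h+\delta$, so live labels are principal. For a live label the mean of the $h_j$ over $\sigma$ is at least $h-\delta K$. Each of these $h_j$ is then at least $h-\delta K^2$, and so $\sigma\subseteq J(y)$.

At most one live label has any given value of $|\sigma|$. To see this, put

$$F(\sigma)=\sum_{j\in\sigma}(h_j-u)+\delta|\sigma|^2 .$$

As $|J|\le K$, $F\le0$ on all subsets of $J$. For live labels $F\ge-\delta/2$. Two distinct live sets $\sigma,\tau$ of equal size would give the contradiction

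$$F(\sigma\cup\tau)+F(\sigma\cap\tau)=F(\sigma)+F(\tau)+2\delta|\sigma\setminus\tau|\,|\tau\setminus\sigma|>0.$$

*Classes.* Divide the principal labels into $m$ classes according to the value of $\lceil|\sigma|/d\rceil$. Each class contains at most $d$ live labels. Let every other label form a class by itself. For a probability vector $w$, with mass $W_C$ on class $C$, define

$$Q(w)=2\sum_CW_C^2-\sum_rw_r^2,\qquad V(y,w)=\sum_rw_ru_r(y)+\frac{\delta}{8K}Q(w).$$

Then $0<Q\le2$, and the partial derivatives of $Q$ lie in $[0,4]$. Two observations are needed.

(a) If $u_{r'}>u_r+\delta/(2K)$, then moving mass from $r$ to $r'$ strictly increases $V$.

(b) If $w$ gives mass to more than one class, then it is not a local maximizer of $V$ on its own face of the simplex. Indeed $w=\alpha w'+(1-\alpha)w''$ with $0<\alpha<1$, where $w'$ and $w''$ use disjoint sets of classes. Then $Q=\alpha^2Q(w')+(1-\alpha)^2Q(w'')$ is strictly convex in $\alpha$.

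With the maps of proposition 3.2, define

$$U(y,t)=V(y,w(t))-b(t).$$

By that proposition, each local (or global) maximizer of $U(y,\cdot)$ is the image under $\iota$ of a local (or global) maximizer of $V(y,\cdot)$ on $\Sigma$.

*Global maximizers.* By (a) and (b), a maximizer of $V(y,\cdot)$ over all probability vectors is supported on the live labels of one class. It has at most $d$ nonzero entries, and so lies in $\Sigma$. As $V$ is strictly concave on the face spanned by one class, there are at most $m$ such maximizers. This proves item 2. Live sets lie in $J(y)$, so item 3 follows from proposition 3.1. Item 1 holds because $\nabla_yU$ is a convex combination of the $\nabla h_j$ with weights independent of $y$, and $h\le M\le h+1$.

*Local maximizers.* Let $w$ be a local maximizer of $V(y',\cdot)$ on $\Sigma$, where $y'\in\mathcal Y_i$. Consecutive labels belong to different classes, so (b) shows that the support of $w$ has at most $d$ elements. Suppose it contains $r=(\sigma,l)$ with $l>i$. The support together with $r-1$ can be covered by $d$ pairs, so mass can be moved from $r$ to $r-1$ within $\Sigma$. By (5) and (a) this increases $V$, which is impossible. Hence only $h_0,\dots,h_i$ enter $V(\cdot,w)$, and (3) gives item 4.

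*The case $K<42$.* Here $k=1$ and a smooth chain suffices. With $z_0=3$, take

$$U(y,t)=B(y)+\sum_{j=1}^N\Big(a(z_j)+\big(1-a(z_{j-1})\big)\,a(2+z_j/3)\Big)-\|t\|^2 .$$

With the convention $z_{N+1}=3$,

$$\partial_jU=\partial_jB+a'(z_j)\big(1-a(2+z_{j+1}/3)\big)+\tfrac13\big(1-a(z_{j-1})\big)a'(2+z_j/3).$$

Items 1, 2 and 4 follow directly. All three terms are nonpositive, and vanish if $z_j\ge3$. Let $j$ be the first index with $z_j\le\frac32$. If $z_j\ge-\frac32$ the last term is at most $-\frac1{48}$, and otherwise $\|\nabla B\|\ge\frac12$. This gives item 3. □

## 4 The lower bound.

The coordinates of $U$ are now concealed by a random rotation and a radial truncation, in the manner of [3,18].

**Theorem 4.1** There are absolute constants $c,C>0$ with the following property. Let $m,p\ge1$, and let

$$L\Delta\ge C\epsilon^2,\qquad G^2\ge C\max\{L\Delta,\ mp\,\epsilon^2\}. \tag{6}$$

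Let $n$ be sufficiently large in terms of these parameters. For every algorithm making at most $c\,mpL\Delta/\epsilon^2$ oracle calls, there is a problem satisfying assumption 2.1 on which, with probability at least $9/10$, the output is not $\epsilon$-critical for any $\phi_{\mu,\nu}$. This problem has a linear objective, the origin is feasible, and the linearized constraints are strictly consistent at every point.

**Proof.** Scale so that $L=5$ and $\epsilon=1/100$, and put $N=k\lfloor\Delta\rfloor$. For large $C$, $N\ge168k$. As $N-k\ge mp\Delta/336$, it suffices to defeat algorithms making exactly $N-k$ calls.

*The problem.* Write the variables as $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$. Fix a smooth function $r$ on $[0,\infty)$ with $0\le r'\le1$, which is the identity on $[0,1]$ and is constant on $[2,\infty)$. For a large number $D$ put $\rho(x)=D\,r(\|x\|/D)\,\hat x$, where $\hat x=x/\|x\|$. Then $\rho(x)=x$ for $\|x\|\le D$, $\|\rho\|\le2D$, $\|\rho'\|\le1$, and $\rho'$ has Lipschitz constant $O(1/D)$. For a matrix $O$ with orthonormal columns $o_1,\dots,o_N$, set $y=O^T\rho(x)$ and

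$$f=\tfrac12\xi,\qquad g=U(y,t)-M(0)+\kappa\big([\|x\|-D+1]_+\big)-\xi .$$

The last sentence of the theorem is clear. For large $D$ the gradients in assumption 2.1 are 5-Lipschitz. Their norms are at most $G_0+2$, which is at most $G$ by (6). Also $\phi(0)=0$ and $\phi\ge-M(0)/2\ge-\Delta$. So assumption 2.1 holds.

*Absence of critical points.* Let $\min_jz_j\le\frac32$. Every subgradient of every $\phi_{\mu,\nu}$ has the form $(\lambda u,\frac12-\lambda)$, where $\lambda\ge0$ and

$$u=\rho'(x)^TOv+\alpha\hat x,\qquad v\in\partial M(y).$$

Here $\alpha\in[0,1]$ is zero for $\|x\|\le D-1$, and one for $\|x\|\ge D$. When $\|x\|\ge D-1$, item 3 of theorem 3.3 gives

$$\hat x^TOv=v^Ty/\|\rho(x)\|\ge-\tau,\qquad \tau=3\sqrt NG_0/(D-1).$$

Hence $\|u\|^2\ge\|v\|^2-2\tau$ if $\|x\|\le D$, and $\hat x^Tu\ge1-\tau$ otherwise. Fix $D$ so large that $\|u\|\ge1/49$ in both cases. The subgradient then has norm at least $\frac12\|u\|(1+\|u\|^2)^{-1/2}>\epsilon$.

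If $y\in\mathcal Y_{N-k+1}$, then any move of $x$ through a distance at most one leaves at least one of the last $k$ values $z_j$ below $\frac32$. So no point with $y\in\mathcal Y_{N-k+1}$ is $\epsilon$-critical.

*Progress of the algorithm.* Fix the seed, and choose $O$ uniformly at random. Consider an auxiliary run in which call $i$ is answered with $\nabla_yU$ replaced by its projection onto $\mathcal E_i$. Let $x^1,\dots,x^{N-k}$ be the $x$ parts of its queries, and $x^{N-k+1}$ that of its output. Recursively choose a unit vector $u^i$ orthogonal to

$$W_i=\operatorname{span}\{u^s,o_s:s<i\}$$

such that $x^i\in W_i+\mathbb Ru^i$. The first $i-1$ answers, and hence $x^i$ and $u^i$, are determined by the data $(O^Tu^s,o_s)_{s<i}$. Conditionally on these data, the law of $O$ is invariant under orthogonal maps fixing $W_i$ pointwise. Therefore

$$\mathbb E\,(o_j^Tu^i)^2\le1/(n-2N)\qquad\forall i,j.$$

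Given $\eta\in(0,\frac12)$, for large $n$ the matrix $(o_j^Tu^i)$ thus has norm at most $\eta$ with probability at least $9/10$.

On this event write $\rho(x^i)=\sum_{s\le i}\alpha_su^s+\sum_{j<i}\alpha'_jo_j$. Both families are orthonormal, so $4D^2\ge(1-\eta^2)\sum_s\alpha_s^2$. Hence $|o_j^T\rho(x^i)|\le4D\eta$ for $j\ge i$. For small $\eta$ this gives $O^T\rho(x^i)\in\mathcal Y_i$ for all $i$. By item 4 of theorem 3.3 and induction, the auxiliary run is the true run, and its output is not $\epsilon$-critical. Averaging over the seed yields a single matrix $O$ as required. □

**Corollary 4.2** Let $C\epsilon^2\le L\Delta\le G^2/C$, and let $n$ be large. Under items 2 and 3 of assumption 2.1, $\Omega(G^2L\Delta/\epsilon^4)$ calls are needed on each of the following classes:

1. Problems with $T=[0,1]$ and finitely many global maximizers at every point.
2. Problems with $p$ unrestricted and a unique global maximizer at every point.

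**Proof.** Take one of $m,p$ equal to $1$, and the other equal to $\lfloor G^2/(C\epsilon^2)\rfloor$. □

## 5 An algorithm attaining the bound.

In this section and the next, assumption 2.1 holds and $L=\epsilon=1$. Then $\phi+\frac12\|\cdot\|^2$ is convex. A *cut* is a function $c\le\phi$ for which $c+\frac12\|\cdot\|^2$ is affine. Convex combinations of cuts are cuts. One global maximizer at $x$ supplies some $v\in\partial\phi(x)$, and hence the cut

$$x'\mapsto\phi(x)+v^T(x'-x)-\tfrac12\|x'-x\|^2. \tag{7}$$

Put $q=2m(p+1)+1$. The bound on the number of maximizers is used only in the following result. Its first step is a dimension count of the kind in [1], and its last step is a form of Pukhov's inequality between Kolmogorov and Bernstein widths [16].

**Proposition 5.1** Let $c_0,\dots,c_r$ be cuts with $c_i(x)\ge\phi(x)-\eta$ at some point $x$. There is a subspace $E$ of dimension at most $q$ such that each $a_i=\nabla c_i(x)-\nabla c_0(x)$ satisfies

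$$\operatorname{dist}(a_i,E)\le10\sqrt{(q+1)\eta}.$$

**Proof.** Firstly, there is a continuous $\Psi:T\to\mathbb R^q$ such that $\int\Psi\,d\lambda$ determines $\lambda$ among measures with at most $m$ atoms. Let $\psi(t)$ be the vector of all monomials of degree less than $2m$. Signed measures $\lambda$ on $\mathbb R^p$ with $2m$ atoms are described by $q-1$ parameters, and by interpolation $\int\psi\,d\lambda=0$ only if $\lambda=0$. Consider the pairs consisting of such parameters and a matrix $P$ with $q$ rows, for which $\int\psi\,d\lambda\ne0$ and $P\int\psi\,d\lambda=0$. They form a smooth manifold of dimension one less than that of the space of matrices. Some $P$ therefore occurs in no pair, and $\Psi=P\psi$ suffices.

Secondly, let $A$ have columns $a_1,\dots,a_r$. For $\|\alpha\|_1\le1$, let $v(\alpha)$ be the gradient at $x$ of the cut $c_0+\sum_i[\alpha_i]_+(c_i-c_0)$. Then $v(\alpha)-v(-\alpha)=A\alpha$. Let $x_\alpha$ minimize the 1-strongly convex function

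$$x'\mapsto\phi(x')-v(\alpha)^T(x'-x)+\|x'-x\|^2 .$$

The point $x_\alpha$ depends continuously on $\alpha$. The minimum is at least $\phi(x)-\eta+\frac12\|x_\alpha-x\|^2$, because the cut lies below $\phi$. It is at most $\phi(x)-\frac12\|x_\alpha-x\|^2$, by strong convexity. So $\|x_\alpha-x\|\le\sqrt\eta$.

Let $\Lambda(\alpha)$ be the set of $\lambda\in\mathcal M(x_\alpha)$ which represent the subgradient $v(\alpha)-2(x_\alpha-x)$ in (2). These sets are nonempty and convex, and $\Lambda$ has a closed graph in the weak topology. Since gradients are 1-Lipschitz,

$$\Big\|v(\alpha)-\nabla f(x)-\int\nabla_xg(x,t)\,d\lambda\Big\|\le3\sqrt\eta\qquad\forall\lambda\in\Lambda(\alpha). \tag{8}$$

Call a linear map $Y:\mathbb R^{q+1}\to\mathbb R^r$ admissible if $\|Ys\|_1\le\|s\|$ for all $s$. For such $Y$, the set-valued map $s\mapsto\{\int\Psi\,d\lambda:\lambda\in\Lambda(Ys)\}$ from the unit sphere into $\mathbb R^q$ has a compact graph and nonempty convex values. By Cellina's theorem [2], every neighbourhood of this graph contains the graph of a continuous function. Applying the Borsuk–Ulam theorem to these functions, and taking a limit, gives a unit vector $s$ at which the values for $s$ and $-s$ intersect. By the choice of $\Psi$, the sets $\Lambda(Ys)$ and $\Lambda(-Ys)$ share a measure. Then (8) gives $\|AYs\|\le6\sqrt\eta$.

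Finally, assume $A$ has rank greater than $q$, as otherwise there is nothing to prove. Choose an admissible $Y$ maximizing the product of the singular values $\sigma_1\ge\dots\ge\sigma_{q+1}>0$ of $AY$. After a rotation of $\mathbb R^{q+1}$, the columns of $AY$ are orthogonal and have these lengths. Let $E$ be spanned by the first $q$ of them. Multiply the first $q$ columns of $Y$ by $\sqrt{q/(q+1)}$, and replace the last by $e_i/\sqrt{q+1}$. The result is admissible by the Cauchy–Schwarz inequality. Maximality yields

$$\Big(\frac q{q+1}\Big)^{q/2}\frac{\operatorname{dist}(a_i,E)}{\sqrt{q+1}}\le\sigma_{q+1}\le6\sqrt\eta,$$

and the result follows because $6\sqrt e<10$. □

The subspace $E$ is unknown, and changes with $x$ and $\eta$, so the algorithm does not attempt to find it. It is a proximal centre of gravity method with Gaussian weights. Exponentially weighted centroids are used in [5], and the deletion of unimportant cuts follows an idea of Vaidya [17].

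Put $\beta=32\cdot143^2(q+1)$. The algorithm keeps a centre $y$ and a finite set $S$ of cuts $c_i$. Define the affine functions $\ell_i=c_i+\frac12\|\cdot-y\|^2$, their maximum $\ell$, and

$$Z(S,y)=\Big(\frac\beta{2\pi}\Big)^{n/2}\int\exp\Big(-\beta\ell(x)-\tfrac\beta2\|x-y\|^2\Big)\,dx .$$

Let $(X,\zeta)$ be a random point with density proportional to $\exp(-\beta\zeta-\frac\beta2\|x-y\|^2)$ on $\{\zeta\ge\ell(x)\}$. Its mean is denoted by $(\bar x,\bar\zeta)$.

**Algorithm Summary:** Evaluate $\phi(0)$. Start with $y=0$ and the single cut $\phi(0)-\Delta-\frac12\|x\|^2$.

1. While $|S|>1$ and deleting some cut would multiply $Z$ by at most $5/4$, delete such a cut.
2. Calculate $(\bar x,\bar\zeta)$, and call the oracle at $\bar x$.
3. If $\phi(\bar x)+\frac12\|\bar x-y\|^2\ge\bar\zeta$, add the cut (7) at $\bar x$ to $S$, and go to step 1.
4. If $\|\bar x-y\|\le\frac14$, return $y$. Otherwise replace $y$ by $\bar x$, and go to step 1.

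## 6 Convergence.

Two published results are used. Marginals of log-concave functions are log-concave [14]. Under a log-concave density, every half-space containing the mean has probability at least $1/e$ [10]. After completing the square, the first result shows that $\log\mathbb E\exp(h^T(X-\bar x))-\|h\|^2/(2\beta)$ is concave in $h$. This function and its gradient vanish at $h=0$, so

$$\mathbb E\exp\big(h^T(X-\bar x)\big)\le\exp\big(\|h\|^2/(2\beta)\big). \tag{9}$$

Let $I$ be the almost surely unique index with $\ell_I(X)=\ell(X)$, and put $\pi_i=\Pr(I=i)$.

**Proposition 6.1** After step 1, every cut in $S$ satisfies

$$\beta\pi_i\big(\bar\zeta-\ell_i(\bar x)\big)\ge\tfrac1{10},\qquad \big\|\mathbb E[X\mid I=i]-\bar x\big\|\le5/\sqrt\beta .$$

**Proof.** Fix $i$ and a unit vector $u$. For $\tau\in\{-1,0,1\}$ and $s\in\mathbb R$ define

$$\varphi_\tau(s)=\frac\beta Z\Big(\frac\beta{2\pi}\Big)^{n/2}\int\exp\Big(\tau\sqrt\beta\,u^T(x-\bar x)-\beta\ell_i(x)-\beta s-\tfrac\beta2\|x-y\|^2\Big)dx,$$

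the integral being over $\{x:\ell_j(x)\le\ell_i(x)+s\ \ \forall j\ne i\}$. These functions are log-concave. On $[0,\infty)$, $\varphi_0$ is the density of $\zeta-\ell_i(X)$, and $\varphi_0(0)=\beta\pi_i$.

On that half-line $\varphi_0\le H$, where $H=5\varphi_0(0)$. If $|S|=1$ this holds because $\varphi_0$ decreases. Otherwise let $F(s)=\int_{-\infty}^s\varphi_0$. Deleting cut $i$ would multiply $Z$ by $F(\infty)=F(0)+1$. So $F(0)>\frac14$, and $F\le5F(0)$. Log-concavity makes $\varphi_0/F$ non-increasing, which gives the bound. A density on $[0,\infty)$ bounded by $H$ has mean at least $1/(2H)$, and the first inequality follows.

In the remainder all integrals are over $[0,\infty)$. By (9), $\int\varphi_{\pm1}\le\sqrt e$. By the Cauchy–Schwarz inequality, $\varphi_0^2\le\varphi_1\varphi_{-1}$. Hölder's inequality then gives

$$H^{-1/3}\le\int\varphi_0^{2/3}\le\Big(\int\varphi_1^{1/2}\Big)^{2/3}e^{1/6}.$$

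Log-concavity gives

$$\varphi_1(0)^{1/2}\int\varphi_1^{1/2}\le\int\varphi_1(s/2)\,ds\le2\sqrt e.$$

Together these imply $\varphi_1(0)\le4e^{3/2}H\le e^5\varphi_0(0)$. The ratio $\varphi_1(0)/\varphi_0(0)$ is the mean of $\exp(\sqrt\beta\,u^T(X-\bar x))$ given $I=i$. Jensen's inequality completes the proof. □

**Proposition 6.2** Whenever step 4 is reached, $|S|\le\beta/2$, and $\bar x$ minimizes $\phi+\|\cdot-y\|^2$ to within $1/32$.

**Proof.** Put $c_0=\sum\pi_ic_i$, $\ell_0=\sum\pi_i\ell_i$, $a_i=\nabla\ell_i-\nabla\ell_0$, and $\gamma=\bar\zeta-\ell_0(\bar x)$. Summing the first inequality of proposition 6.1 gives $|S|\le10\beta\gamma$.

The negative logarithm of the density of $X$ has gradient $\beta(\nabla\ell_I+X-y)$, which has mean zero. So $\nabla\ell_0=y-\bar x$, and $\bar x$ minimizes $c_0+\|\cdot-y\|^2$. As the test in step 3 has failed, the errors $\eta_i=\phi(\bar x)-c_i(\bar x)\ge0$ satisfy

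$$\sum_i\pi_i\eta_i=\phi(\bar x)-c_0(\bar x)<\gamma. \tag{10}$$

Since $c_0\le\phi$, it follows that $\bar x$ minimizes $\phi+\|\cdot-y\|^2$ to within $\gamma$. It therefore suffices to show $\gamma\le1/32$.

At $\bar x$, the cut $c_0$ and the cuts $c_0+\frac{\gamma}{\gamma+\eta_i}(c_i-c_0)$ are within $2\gamma$ of $\phi$. Proposition 5.1 and (10) give a subspace $E$, of dimension at most $q$, with

$$\sum_i\pi_i\operatorname{dist}(a_i,E)\le10\sqrt{2(q+1)\gamma}\ \sum_i\pi_i\Big(1+\frac{\eta_i}\gamma\Big)\le20\sqrt{2(q+1)\gamma}. \tag{11}$$

Because $\bar\zeta=\beta^{-1}+\mathbb E\,\ell_I(X)$,

$$\beta\gamma=1+\beta\,\mathbb E\,a_I^T(X-\bar x).$$

Let $\Pi$ be the projection onto $E$. Integration by parts gives

$$\beta\,\mathbb E\,(a_I+X-\bar x)^T\Pi(X-\bar x)=\dim E,$$

so the components of the $a_i$ in $E$ contribute at most $q$ to $\beta\gamma$. The components orthogonal to $E$ are estimated by conditioning on $I$, and using (11) and proposition 6.1. The result is

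$$\beta\gamma\le q+1+142\sqrt{(q+1)\beta\gamma}.$$

Hence $\beta\gamma\le143^2(q+1)=\beta/32$. □

**Theorem 6.3** Let assumption 2.1 hold, with $m$, $p$, $L$ and $\Delta$ known and $0<\epsilon\le G$. The algorithm returns an $\epsilon$-critical point of $\phi$ after at most

$$C'mp\Big(1+\frac{L\Delta}{\epsilon^2}+\log\frac G\epsilon\Big)$$

calls, where $C'$ is an absolute constant. Each call needs only $f$ and $\nabla f$, together with $g$ and $\nabla_xg$ at one global maximizer.

**Proof.** Again $L=\epsilon=1$. Consider the potential

$$\Phi=-\log Z(S,y)-|S|\log\tfrac54 .$$

Its initial value is $\beta(\phi(0)-\Delta)-\log\frac54$, and step 1 does not decrease it. A cut added in step 3 removes a half-space containing the mean, so it multiplies $Z$ by at most $1-1/e$. Each addition therefore raises $\Phi$ by more than $\frac15$.

Suppose step 4 moves the centre by $h=\bar x-y$. Then $\|h\|>\frac14$, and proposition 6.2 gives

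$$\phi(\bar x)\le\phi(y)+\tfrac1{32}-\|h\|^2\le\phi(y)-\tfrac12\|h\|^2.$$

So the sum of $\|h\|^2$ over all moves is at most $2\Delta$, and there are at most $32\Delta$ moves. By (9),

$$\frac{Z(S,y+h)}{Z(S,y)}=e^{\beta\|h\|^2}\,\mathbb E\exp\big(2\beta h^T(X-\bar x)\big)\le e^{3\beta\|h\|^2}.$$

The moves thus lower $\Phi$ by at most $6\beta\Delta$ in total.

All cuts lie below $\phi$, so for fixed $y$ the quantity $Z(S,y)$ has a positive lower bound. Only finitely many cuts can therefore be added between moves, and the algorithm terminates. At termination let $x^*$ minimize $\phi+\|\cdot-y\|^2$. Strong convexity and proposition 6.2 give $\|x^*-\bar x\|\le\frac14$, and so $\|x^*-y\|\le\frac12$. As $2(y-x^*)\in\partial\phi(x^*)$, the output is 1-critical.

It remains to bound the final value of $\Phi$. The gradients $\nabla\ell_i$ span a subspace of dimension $r\le\beta/2$. Let $W$ be a centred Gaussian vector on that subspace, with variance $1/\beta$ in each direction. Then $Z=\mathbb E\exp(-\beta\ell(y+W))$. If $\|W\|\le1/G$ then $\ell(y+W)\le\phi(y)+2\le\phi(0)+2$. By a dilation and Markov's inequality,

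$$\Pr(\|W\|\le1/G)\ge G^{-r}\Pr(\|W\|\le1)\ge\tfrac12G^{-r}.$$

Hence finally $\Phi\le\beta(\phi(0)+2+\log G)+\log2$. The number of cuts added is therefore at most $5\beta(7\Delta+2+\log G)+5$. Since $\beta=O(mp)$, the theorem follows. □

**Corollary 6.4** Suppose that (6) holds, that $\log(G/\epsilon)\le L\Delta/\epsilon^2$, and that $n$ is sufficiently large. Under assumption 2.1, the optimal worst case number of oracle calls for finding an $\epsilon$-critical point of $\phi$ is $\Theta(mpL\Delta/\epsilon^2)$, with absolute constants. This holds for deterministic algorithms, and for randomized algorithms with success probability at least $1/2$.

**Proof.** By theorems 4.1 and 6.3. □

## 7 Conclusion.

For methods which linearize the constraint at its local maximizers, the finiteness assumption of [15] does not by itself improve on the dimension-free rate for general weakly convex functions. A uniform bound $m$ on the number of global maximizers does improve on it: in the range of corollary 6.4 the factor $G^2/\epsilon^2$ is replaced by $mp$, and by nothing smaller. No implicit function theorem is needed for this. The upper bound uses only continuity in $t$, and its proof applies to any compact $T\subset\mathbb R^p$. In the worst case, knowing the gradients at every local maximizer saves only a constant factor over knowing the gradient at one global maximizer.

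These results have some limits. Only oracle calls are counted, and the algorithm uses exact centroids. The hard problems may have many more than $m$ local maximizers, and the necessity of the additive logarithmic term has not been shown. The lower bound also does not apply to methods which obtain gradients at freely chosen points of $T$. If the constraint is linearized on the whole of $T$, the prox-linear argument [6] gives $O(L\Delta/\epsilon^2)$ iterations, but each subproblem is then itself semi-infinite.
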